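\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}

\title{\textbf{Common Correlated Effects Estimation of Logit Panel Data Models with $\log\log N$ Periods}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many periods are needed to estimate the coefficients of a static logit panel with $r$ interactive fixed effects in the common correlated effects (CCE) framework. Regressors, loadings and factors are bounded, loadings may depend freely on the regressors, and $T\to\infty$ more slowly than any power of $N$. For smoothly distributed factors there is a sharp threshold. If the entropy of the units' outcome histories exceeds $(1+\varepsilon)r\log\log N$, a new estimator is $\sqrt{NT}$-consistent and asymptotically normal without bias, with the variance formula of the long-panel CCE estimator. If the entropy is below $(1-\varepsilon)r\log\log N$ and the loadings have a continuous component, no estimator is uniformly $\sqrt N$-consistent. When the regressors contain serially independent noise, the $\sqrt N$ rate is attained above the threshold for every path of strong factors. In the smooth case the identified set for the coefficients has radius $\exp(-2^{(1+o_P(1))T/r})$, while average partial effects at counterfactual regressor values admit no polynomial rate as long as $T\log T=o(\log N)$.
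\end{abstract}

\section{Introduction}

Nonlinear panel data models are hardest to estimate when the number of units $N$ is large and the number of periods $T$ is small. The logit model with an additive individual effect is the classical exception, because conditioning on the number of successes removes the effect (Andersen, 1970; Chamberlain, 1980, 2010). The exception is fragile. Suppose that the effect is $\lambda_i'f_t$, where $\lambda_i$ is a vector of $r$ loadings and $f_t$ is a vector of common factors. Conditioning is then informative only if $\sum_tw_tf_t=0$ for a nonzero $w\in\{-1,0,1\}^T$ (Dano, Honor\'e and Weidner, 2025). Continuously distributed factors satisfy no such relation.

In long panels one can estimate the effects and correct the resulting bias, as in Hahn and Newey (2004) and Dhaene and Jochmans (2015). Recent work has shortened the panels to which this approach applies. Bonhomme, Jochmans and Weidner (2024) use moments that are orthogonal to a fixed order $q$ and need $N=o(T^q)$. Building on Dhaene and Weidner (2023), Beyhum, Dhaene, Pakel and Weidner (2026) obtain a bias for average effects that decays exponentially in $T$. Such a bias is negligible once $T$ exceeds a multiple of $\log N$.

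For nonlinear models with interactive effects, Chen, Fern\'andez-Val and Weidner (2021) estimate all parameters jointly. Boneva and Linton (2017) and Chen and Zhang (2023) follow the CCE approach of Pesaran (2006) and recover the factors from cross-sectional averages of the regressors. Chen and Zhang derive the limit law and the biases of their estimator of homogeneous coefficients when $N$ and $T$ are proportional. Their first step, however, is accurate as soon as $N$ is large, and linear CCE estimators remain valid for fixed $T$ (Westerlund, Petrova and Norkute, 2019). This raises the question of how many periods the nonlinear second step needs.

This paper answers the question for the logit model, which is the model of Chen and Zhang's simulations and application. Let $H_i$ be the entropy of the outcome history of unit $i$ given its regressors, its loadings and the factors. It is of order $T$. The coefficients become estimable at the parametric rate when $H_i$ crosses
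\[
L_N=r\log\log N .
\]
Suppose that the factors are smoothly distributed. Above the threshold, the proposed estimator has a normal limit with the long-panel variance formula and no bias (Theorems 1 and 2). Below it, and with continuously distributed loadings, no estimator is uniformly $\sqrt N$-consistent, even if the factors are observed (Theorem 4). Smooth factors are the worst case: when the regressors contain serially independent noise, the $\sqrt N$ rate is attained above the threshold for every path of strong factors (Theorem 3). Two further results concern the smooth case. The identified set for the coefficients shrinks doubly exponentially in $T$, with an exact exponent (Theorem 5). Average partial effects, the other target of Chen and Zhang, need exponentially more periods than the coefficients (Theorem 6). Table 1 compares the requirements on $T$.

\begin{table}[ht]
\centering
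\caption{Panel Lengths for Inference without Asymptotic Bias}
\begin{tabular}{lll}
\toprule
 & Setting & Length\\
\midrule
Chen and Zhang (2023) & CCE, smooth likelihoods & $T$ of order $N$\\
Bonhomme et al.\ (2024) & individual effects, likelihoods & $T\gg N^{1/q}$\\
Beyhum et al.\ (2026) & individual effects, average effects & $T$ of order $\log N$\\
This paper & CCE, logit coefficients & $T$ of order $\log\log N$ (sharp)\\
\bottomrule
\end{tabular}
\end{table}

The double logarithm has a simple source. The sufficient statistic $\sum_tf_ty_{it}$ effectively takes $e^{H_i}$ values in a small region of $\R^r$. Making the score orthogonal to polynomials of degree $K$ in this statistic leaves a bias smaller than $e^{-K}$ and uses about $K^r$ degrees of freedom. Taking $K=\log N$ is affordable when $(\log N)^r\ll e^{H_i}$. The main work is to show that this count is exact. Above the threshold the polynomials remove almost no information, and below it the loadings can imitate a change in the coefficients.

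The estimating equation is a local version of the projected score of Small and McLeish (1989) and Waterman and Lindsay (1996). Bonhomme, Jochmans and Weidner (2026) point out that in logit models this means projecting on powers of the sufficient statistic. The pilot estimator conditions approximately, in the spirit of Pierce and Peters (1999). Near coincidences among random subset sums are familiar from number partitioning (Karmarkar, Karp, Lueker and Odlyzko, 1986). The contribution here is the analysis of degrees that are exponential in $T$, with estimated factors, together with matching lower bounds.

Section 2 presents the model and the estimator. Section 3 states the results, and Section 4 concludes. All proofs are in the appendix.

\section{The Model and the Estimator}

\subsection{The Model}

For $i\le N$ and $t\le T$ we observe $y_{it}\in\{0,1\}$ and $x_{it}\in\R^k$, where
\begin{equation}\label{model}
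y_{it}=\one\{\beta_0'x_{it}+\lambda_i'f_t\ge\epsilon_{it}\},\qquad x_{it}=\Gamma_if_t+e_{it}.
\end{equation}
The number of factors $r\le k$ is known. Let $y_i$, $X_i$, $e_i$ and $F$ stack the periods in rows. Write $U_i=(\Gamma_i,\lambda_i,e_i)$ and $\cX=(F,U_1,\dots,U_N)$. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm, and $M\ge1$ is a fixed constant. All distributions may depend on $N$.

\begin{ass}
(i) The norms of $\beta_0$, $f_t$, $\Gamma_i$, $\lambda_i$ and $e_{it}$ are at most $M$. The $\epsilon_{it}$ are i.i.d.\ standard logistic and independent of $\cX$.\\
(ii) Given $F$, the $U_i$ are independent, $\E[e_{it}|F]=0$, and $\mathrm{Var}(\mathrm{vec}\,e_i|F)\le MI$.\\
(iii) The $r$th singular value of $\Gamma_0=N^{-1}\sum_i\E[\Gamma_i|F]$ is at least $1/M$.\\
(iv) $T\to\infty$ and $\log T/\log N\to0$.
\end{ass}

Part (iii) is the CCE rank condition. The loadings may be nonrandom, or they may depend on the whole path of the regressors. Part (iv) selects the panels that no bias correction of fixed order covers.

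Let $G(z)=e^z/(1+e^z)$, $p_{it}=G(\beta_0'x_{it}+\lambda_i'f_t)$ and $p_i=(p_{i1},\dots,p_{iT})'$. With $h(p)=-p\log p-(1-p)\log(1-p)$, define
\[
H(p_i)=\sum_{t=1}^Th(p_{it}),\qquad H_i=H(p_i).
\]
By Assumption 1(i), $\underline hT\le H_i\le T\log2$ for a constant $\underline h>0$.

\subsection{The Estimator}

The first step is that of Chen and Zhang (2023). Let $\bar x_t=N^{-1}\sum_ix_{it}$, let $\hat\Psi$ hold the $r$ leading orthonormal eigenvectors of $T^{-1}\sum_t\bar x_t\bar x_t'$, and set $\hat f_t=\hat\Psi'\bar x_t$.

For the second step, tile $\R^r$ with half-open cubes of side $T^{-3}$. Two histories $y,y^\dagger\in\{0,1\}^T$ are in the same \emph{cell} if $\hat F'y$ and $\hat F'y^\dagger$ lie in the same cube. Put $K=\lceil\log N\rceil$. Let $\hat V$ be the space of functions on $\{0,1\}^T$ that agree on each cell with a polynomial of degree at most $K$ in $\hat F'y$. Let $\Pi_{i,\beta}$ be the least squares projection on $\hat V$ with weights $\exp(y'X_i\beta)$. The moment function is the residual of $y\mapsto X_i'y$, evaluated at the observed history:
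\begin{equation}\label{moment}
m_i(\beta)=\big[(I-\Pi_{i,\beta})X_i'y\big](y_i),\qquad\bar m(\beta)=\frac1N\sum_{i=1}^Nm_i(\beta).
\end{equation}
It involves no estimate of $\lambda_i$. A pilot estimator $\tilde\beta$ maximizes the concave function
\[
\frac1N\sum_{i=1}^N\Big\{y_i'X_i\beta-\log\sum_{y\text{ in the cell of }y_i}\exp(y'X_i\beta)\Big\}.
\]
The estimator $\hat\beta$ is a root of $\bar m(\beta)=0$ closest to $\tilde\beta$. Either estimator is set to zero if it does not exist.

\begin{rem}
Evaluating \eqref{moment} requires a regression on $2^T$ points. When $T$ is of order $\log\log N$, the number of arithmetic operations per unit is a power of $\log N$. The side $T^{-3}$ and the degree $K$ are chosen to simplify the proofs and are not recommendations for small samples.
\end{rem}

\section{Asymptotic Results}

Sections 3.1 to 3.3 treat panels above the threshold. Sections 3.4 to 3.6 give the limits to estimation and identification. Throughout, $\varepsilon\in(0,1)$ is fixed, and ``w.p.a.1'' means with probability approaching one.

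\subsection{Asymptotic Distribution of the Estimator}

Let $w_{it}=p_{it}(1-p_{it})$, $W_i=\mathrm{diag}(w_{i1},\dots,w_{iT})$ and $\dot X_i=X_i-F(F'W_iF)^{-1}F'W_iX_i$, with rows $\dot x_{it}'$. Define $\Upsilon_0=(\Gamma_0'\Gamma_0)^{-1}\Gamma_0'$ and
\begin{gather*}
\Delta=\frac1{NT}\sum_i\E[\dot X_i'W_i\dot X_i|F],\qquad C_t=\frac1N\sum_i\E[w_{it}\dot x_{it}\lambda_i'|F],\\
\zeta_i=\sum_tC_t\Upsilon_0e_{it},\qquad\Omega=\Delta+\frac1{NT}\sum_i\E[\zeta_i\zeta_i'|F].
\end{gather*}

\begin{ass}
(i) Given $f_1,\dots,f_{t-1}$, the vector $f_t$ has a density bounded by $M$.\\
(ii) For every nonrandom $Z$, the laws of $F+Z$ and $F$ are within $T^M\|Z\|$ in total variation.\\
(iii) The law of $U_i$ given $F$ is at most $M$ times a probability measure that does not depend on $F$.\\
(iv) $\Delta\ge I/M$ w.p.a.1.
\end{ass}

Parts (i) and (ii) hold for a stable vector autoregression whose innovations have a Lipschitz density with bounded support. Indeed, a shift of $F$ is then a shift of the innovations, at a cost $O(\sqrt T\|Z\|)$ in total variation.

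\begin{thm}
Let Assumptions 1 and 2 hold, and suppose that
\begin{equation}\label{above}
\frac1N\sum_{i=1}^NP\big(H_i<(1+\varepsilon)L_N\big)=o(T^{-1/2}).
\end{equation}
Then
\[
\sqrt{NT}\,\Delta(\hat\beta-\beta_0)=\frac1{\sqrt{NT}}\sum_{i=1}^N\big\{\dot X_i'(y_i-p_i)-\zeta_i\big\}+o_P(1),
\]
and $\sqrt{NT}\,\Omega^{-1/2}\Delta(\hat\beta-\beta_0)\overset d\to\mathcal N(0,I)$.
\end{thm}

Condition \eqref{above} holds whenever $T\ge(1+\varepsilon)(r/\underline h)\log\log N$.

\begin{rem}
This is the Bahadur representation of Chen and Zhang (2023) for the logit model, without its two bias terms. Their $\Delta$ and $C_t$ have the opposite sign, and they form $\dot x_{it}$ with expected rather than realized moments. Their theorem covers other likelihoods, unbounded regressors and serially dependent outcomes, which Theorem 1 does not.
\end{rem}

\subsection{Estimating the Variance}

Let $\hat\lambda_i$ maximize the logit likelihood of unit $i$, given $(\hat\beta,\hat F)$, over a fixed ball around zero of radius at least $2M^2$. Compute $\hat w_{it}$ and $\hat{\dot x}_{it}$ from $(\hat\beta,\hat\lambda_i,\hat F)$, and set
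\begin{gather*}
\hat\Delta=\frac1{NT}\sum_{i,t}\hat w_{it}\hat{\dot x}_{it}\hat{\dot x}_{it}',\qquad\hat C_t=\frac1N\sum_i\hat w_{it}\hat{\dot x}_{it}\hat\lambda_i',\\
\hat\zeta_i=\sum_t\hat C_t\hat\Psi'x_{it},\qquad\hat\Omega=\hat\Delta+\frac1{NT}\sum_i\hat\zeta_i\hat\zeta_i'.
\end{gather*}

\begin{thm}
Under the conditions of Theorem 1, $\hat\Delta-\Delta=o_P(1)$ and $\hat\Omega-\Omega=o_P(1)$.
\end{thm}

Wald intervals are therefore valid. They need no bandwidth, although $e_{it}$ may be serially correlated.

\subsection{Arbitrary Factors}

Assumption 2 excludes intercepts, trends and discrete shocks. For the $\sqrt N$ rate it can be replaced by a condition on the regressors.

\begin{ass}
(i) $F$ is nonrandom and $F'F/T\ge I/M$.\\
(ii) The $U_i$ have a common law, which is at least $Q/M$ for a probability measure $Q$. Under $Q$, and given $(\Gamma_i,\lambda_i)$, the $e_{it}$ are independent over $t$ with variance at least $I/M$.
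\end{ass}

\begin{thm}
Let Assumptions 1 and 3 hold, and suppose that $Q(H_i\ge(1+\varepsilon)L_N)\ge1/M$. Compute $\hat F$ from one half of the units, and $\tilde\beta$ and $\hat\beta$ from the other half. Then $\hat\beta-\beta_0=O_P(N^{-1/2})$.
\end{thm}

Here only a positive fraction of the units has to be above the threshold.

\subsection{Panels below the Threshold}

\begin{ass}
The $U_i$ are i.i.d.\ and independent of $F$. The law of $\lambda_i$ given $(\Gamma_i,e_i)$ is at least $1/M$ times Lebesgue measure on a fixed cube $\cC\subset\R^r$.
\end{ass}

A \emph{neighbouring model} with coefficient $\beta_1$ is a model \eqref{model} that has the same law of $(F,\Gamma_i,e_i)$ and units that are i.i.d.\ given $F$. Its law of $\lambda_i$ given $(F,\Gamma_i,e_i)$ has density $1+o(1)$, uniformly, with respect to the original one. If $\beta_1\to\beta_0$, it inherits Assumptions 1 and 2 with $2M$ in place of $M$.

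\begin{thm}
Let Assumptions 1, 2 and 4 hold, and suppose that
\begin{equation}\label{below}
P\big(H_i>(1-\varepsilon)L_N\big)\le(\log N)^{-\varepsilon}.
\end{equation}
There is $c>0$ with the following property. For every sequence $\beta_1$ with $\|\beta_1-\beta_0\|\le N^{-1/2}(\log N)^c$, there is a neighbouring model with coefficient $\beta_1$ such that the total variation distance between the two laws of $(F,\{X_i,y_i\}_{i\le N})$ tends to zero. In particular, no estimator is $\sqrt N$-consistent in the original model and in all its neighbours.
\end{thm}

Condition \eqref{below} holds whenever $T\le(1-\varepsilon)r\log_2\log N$. Theorems 1, 3 and 4 together locate the threshold at $H_i=L_N$, including the constant $r$.

\subsection{The Identified Set}

Let $\mathcal B_T$ be the set of $\beta$ for which some law of $\lambda_i$ given $(X_i,F)$, supported in $\|\lambda\|\le M$, reproduces the true law of $y_i$ given $(X_i,F)$. This set depends on the realized $F$.

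\begin{thm}
Under Assumptions 1, 2 and 4, w.p.a.1 as $T\to\infty$,
\[
\big\{\beta:\|\beta-\beta_0\|\le\exp(-2^{(1+\varepsilon)T/r})\big\}\subset\mathcal B_T\subset\big\{\beta:\|\beta-\beta_0\|\le\exp(-2^{(1-\varepsilon)T/r})\big\}.
\]
\end{thm}

For comparison, Chernozhukov, Fern\'andez-Val, Hahn and Newey (2013) and Davezies, D'Haultf{\oe}uille and Laage (2021) give singly exponential upper bounds for identified sets of average effects under additive heterogeneity.

The models constructed in Theorems 4 and 5 let the loadings depend on $e_i$. Chen and Zhang (2023) condition on the loadings, so in their setting $e_{it}$ has mean zero given $\lambda_i$. The next result shows that the order $\log\log N$ is needed even under independence. The sharp constant is not claimed for that smaller model.

\begin{prop}
In addition to Assumptions 1, 2 and 4, let $\Gamma_i=\Gamma_0$ and $e_{it}=\pm e_t^\circ$. Here the $e_t^\circ$ are nonrandom with $|\beta_0'e_t^\circ|\ge1/M$, and the signs are fair, independent over $t$ and independent of $\lambda_i$. W.p.a.1, every $\beta$ with $\|\beta-\beta_0\|\le\exp(-3^{(1+\varepsilon)T/r})$ reproduces the law of $y_i$ given $(X_i,F)$ with loadings that are independent of $e_i$ given $F$.
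\end{prop}

\subsection{Average Partial Effects}

For fixed regressor values $x^{(0)}$ and $x^{(1)}$, the average partial effect studied by Chen and Zhang is
\[
\bar\delta=\frac1N\sum_i\delta(\lambda_i),\qquad\delta(\lambda)=\frac1T\sum_t\big\{G(\beta_0'x^{(1)}+\lambda'f_t)-G(\beta_0'x^{(0)}+\lambda'f_t)\big\}.
\]

\begin{thm}
Let Assumptions 1, 2 and 4 hold with $T\log T=o(\log N)$. Suppose that $|\beta_0'(x^{(1)}-x^{(0)})|\ge1/M$, and that $P(|\beta_0'(x_{it}-x^{(1)})|\ge1/M\mid F)\ge1/M$ for all $t$. Then there is a neighbouring model with coefficient $\beta_0$ such that, for every $a>0$, no estimator of $\bar\delta$ has error $O_P(N^{-a})$ in both models. This holds even if $\beta_0$ and $F$ are known.
\end{thm}

\section{Conclusion}

In the bounded logit model with common correlated effects and smooth factors, unbiased $\sqrt{NT}$ inference on the coefficients is possible once the entropy of the units' histories exceeds $r\log\log N$ by a fixed proportion, and this constant cannot be lowered. Over a wide range of panel lengths the coefficients are therefore estimable at the long-panel rate, while counterfactual average partial effects are not estimable at any polynomial rate. The results are asymptotic, and finite-sample behaviour has not been examined. The proofs use the sufficient statistic of the logit model. Whether the probit model has the same threshold is left open.

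\appendix
\numberwithin{equation}{section}
\section{Proofs of the Main Results}

The constants $c,C>0$ may change from line to line and do not depend on $N$, $T$, $K$ or $i$. Inequalities are asserted for large $T$. For $p\in(0,1)^T$, let $P_p$ and $\E_p$ refer to independent Bernoulli$(p_t)$ coordinates $y_t$, and let $W=\mathrm{diag}(w_t)$ with $w_t=p_t(1-p_t)$. For a linear space $V$ of functions on $\{0,1\}^T$, define symmetric matrices by
\[
v'R_V(p)v=\min_{\varphi\in V}\E_p(v'y-\varphi)^2,\qquad R_\lin(F,p)=W-WF(F'WF)^{-1}F'W.
\]
The second is the special case in which $V$ consists of the affine functions of $F'y$.

\subsection{Proof of Theorem 1}

\begin{lemma}
(a) Under Assumptions 1 and 2, $P(F'F\ge cTI)=1-O(1/T)$. Moreover, let $\sigma=T^{-M-2}$, and let $Z$ be independent of $F$ with i.i.d.\ uniform entries on $[-1,1]$. Then the laws of $\tilde F=F+\sigma Z$ and $F$ are within $CT^{-3/2}$ in total variation.

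(b) Let Assumption 1 hold and $F'F\ge cTI$ w.p.a.1. Put $\hat H=\hat\Psi'\bar\Gamma$, $\hat\Upsilon=\hat H^{-1}\hat\Psi'$ and $f_t^*=\hat H^{-1}\hat f_t=f_t+\hat\Upsilon\bar e_t$, where bars denote averages over $i$. Then $\|\hat H^{-1}\|_\op\le2M$ w.p.a.1, $\hat\Upsilon-\Upsilon_0=O_P(N^{-1/2})$, and $\rho:=\|F^*-F\|=O_P(\sqrt{T/N})$.
\end{lemma}

\begin{proof}
(a) The bounded conditional density gives $\E[f_tf_t'|f_1,\dots,f_{t-1}]\ge cI$. Apply Chebyshev's inequality to the martingale differences. The second claim is Assumption 2(ii), given $Z$.

(b) We have $\bar\Gamma-\Gamma_0=O_P(N^{-1/2})$ and $\sum_t\|\bar e_t\|^2=O_P(T/N)$. Hence $T^{-1}\sum_t\bar x_t\bar x_t'=\Gamma_0(F'F/T)\Gamma_0'+O_P(N^{-1/2})$. The leading matrix has rank $r$ and its $r$th eigenvalue is at least $c$. So $\hat P=\hat\Psi\hat\Psi'$ is within $O_P(N^{-1/2})$ of the projector on the columns of $\Gamma_0$. The claims follow from $\hat H'\hat H=\bar\Gamma'\hat P\bar\Gamma$ and $\hat\Upsilon=(\bar\Gamma'\hat P\bar\Gamma)^{-1}\bar\Gamma'\hat P$.
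\end{proof}

When analysing the estimator we work on the event that $F'F\ge cTI$, $\|\hat H^{-1}\|_\op\le2M$ and $\rho\le N^{-1/3}$. Given $\cX$, the space $\hat V$ is fixed and the $y_i$ are independent with laws $P_{p_i}$. In terms of $F^{*\prime}y$, the cells are at most $CT^{4r}$ parallelepipeds of diameter at most $CT^{-3}$. Let $s(y)$ be the centre of the one that contains $F^{*\prime}y$. Define probability measures
\[
P_i^*(y)\propto\exp(y'X_i\beta_0+\lambda_i'F^{*\prime}y),\qquad\tilde P_i(y)\propto\exp(y'X_i\beta_0+\lambda_i's(y)).
\]
The likelihood ratios between $P_{p_i}$, $P_i^*$ and $\tilde P_i$ are $1+O(T^{-3})$ uniformly. The projection $\Pi_i=\Pi_{i,\beta_0}$ acts cell by cell, so it is the orthogonal projection on $\hat V$ in $L^2(\tilde P_i)$. Let $R_i$ be the second moment matrix of $(I-\Pi_i)y$ under $\tilde P_i$. Write $m_i=m_i(\beta_0)$. Since $\hat V$ contains the constants, $m_i$ has $L^2$ norm at most $C\sqrt T$.

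\begin{lemma}
$\E[m_i|\cX]=-X_i'R_i(F^*-F)\lambda_i+O(T^{-5/2}\rho+N^{-1})$.
\end{lemma}

\begin{proof}
The ratio $P_i^*/\tilde P_i$ is a bounded constant times $\exp\{\lambda_i'(F^{*\prime}y-s(y))\}$. The Taylor polynomial of degree $K$ of this exponential lies in $\hat V$, so it is orthogonal to $m_i$. The remainder is at most $(CT^{-3})^{K+1}\le N^{-2}$. Thus $\E_i^*m_i=O(N^{-1})$.

With $d=(F^*-F)\lambda_i$ we have $P_i^*/P_{p_i}=1+d'(y-p_i)+O(T\rho^2)$. Hence
\[
\E_i^*m_i=\E_{p_i}m_i+\E_{p_i}[m_i(y-p_i)'d]+O(T^{3/2}\rho^2).
\]
Replacing $P_{p_i}$ by $\tilde P_i$ in the middle term turns it into $X_i'R_id$, with error $O(T^{-3}\sqrt T\rho)$. Finally, $T^{3/2}\rho^2\le T^{-5/2}\rho$ by Assumption 1(iv).
\end{proof}

\begin{lemma}
Let $J=(NT)^{-1}\sum_iX_i'R_iX_i$. Under the conditions of Lemma 1(b), if $J\ge cI$ w.p.a.1, then
\[
\hat\beta-\beta_0=\{J+o_P(1)\}^{-1}\bar m(\beta_0)/T=O_P(N^{-1/2}).
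\]
\end{lemma}

\begin{proof}
\textbf{Step 1: the pilot.} At $\beta_0$ the score of unit $i$ is $X_i'y_i$ minus its cell mean under $\tilde P_i$. It has $\tilde P_i$-mean zero and $L^2$ norm at most $C\sqrt T$. The average score is therefore $O_P(T^{-5/2})$. The negative Hessian of unit $i$ is the variance of $X_i'y$ within the observed cell. It is at most $CT^2I$, and its $\tilde P_i$-mean is at least $X_i'R_iX_i$. So the average negative Hessian is at least $cTI$ w.p.a.1. This persists on $\|\beta-\beta_0\|\le1/T$, where the weights change by bounded factors. By concavity, $\tilde\beta-\beta_0=O_P(T^{-7/2})$.

\textbf{Step 2: the derivative.} Let $\mathcal M_u$ denote multiplication by $\exp(y'X_iu)-1$. The normal equations at $\beta_0+u$ read $\Pi_i(I+\mathcal M_u)m_i(\beta_0+u)=0$, and $m_i(\beta_0+u)-m_i$ has components in $\hat V$. Hence
\[
m_i(\beta_0+u)=(I+\Pi_i\mathcal M_u)^{-1}m_i .
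\]
The right side is holomorphic for complex $\|u\|\le c/T$, with $L^2$ norm at most $C\sqrt T$. By Cauchy's estimates the coefficient of $u^\alpha$ has $L^2$ norm at most $C\sqrt T(CT)^{|\alpha|}$. Summing the series shows that $\sup_{\|u\|\le T^{-2}}\|\partial m_i(\beta_0+u)-\partial m_i(\beta_0)\|$ has $L^2$ norm at most $C\sqrt T$. Also $\partial m_i(\beta_0)=-\Pi_i(m_iy'X_i)$ has $L^2$ norm at most $CT^{3/2}$ and $\tilde P_i$-mean $-X_i'R_iX_i$. Therefore
\[
\sup_{\|u\|\le T^{-2}}\|\partial\bar m(\beta_0+u)/T+J\|=o_P(1).
\]

\textbf{Step 3: the root.} By Lemma 2 and Chebyshev's inequality, $\bar m(\beta_0)/T=O_P(N^{-1/2})$. So w.p.a.1 the map $\beta\mapsto\beta+J^{-1}\bar m(\beta)/T$ is a contraction of the ball $\|\beta-\beta_0\|\le T^{-2}$ into itself. The ball contains exactly one root, at distance $O_P(N^{-1/2})$ from $\beta_0$. By Step 1 this root is $\hat\beta$, and Step 2 gives the expansion.
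\end{proof}

The next lemma is the main step. It says that polynomials of very high degree explain hardly more than affine functions do. Fix a constant $C_0$. For an integer $K\ge1$ put $\eta=K^{-1}T^{-5r-3}$. Call $V$ \emph{admissible} for $F$ if there are a matrix $F^*$ with $\|F^*-F\|\le\eta$, and at most $C_0T^{4r}$ disjoint parallelepipeds covering the points $F^{*\prime}y$, such that $V$ consists of the functions that are polynomials of degree at most $K$ in $F^{*\prime}y$ on each parallelepiped. Define\footnote{This function is semialgebraic and hence measurable.}
\[
\Theta(F,p)=\sup_{V\text{ admissible}}\ \sup_{\|v\|=1}\ \big\{v'R_\lin(F,p)v-v'R_V(p)v\big\}_+\le\tfrac14 .
\]

We use the following theorem of Wongkew (1993). For a nonzero polynomial of degree at most $d$ on $\R^r$, the points of a ball of radius $R$ that lie within distance $\tau$ of its zero set have volume at most $C_r\sum_{j=1}^r(d\tau)^jR^{r-j}$.

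\begin{lemma}
Let Assumptions 1 and 2 hold. Let $p(\cdot)$ map paths with rows of norm at most $M+r$ into $[1/C_0,1-1/C_0]^T$, with $\|p(F_1)-p(F_2)\|_\infty\le C_0\|F_1-F_2\|$. Then, uniformly in $K$ and $p(\cdot)$,
\[
\E\big[\Theta(F,p(F))\,\one\{H(p(F))\ge(1+\varepsilon)r\log K\}\big]\le CT^{-3/5}.
\]
\end{lemma}

\begin{proof}
By Lemma 1(a) we may replace $F$ by $\tilde F=F+\sigma Z$ at a cost $O(T^{-3/2})$. Replacing $p(\tilde F)$ by $p=p(F)$ then changes every probability by a factor $1+O(T^{-3/2})$. It changes $\Theta$ and the entropy by $O(T^{-3/2})$. It is thus enough to bound the expectation of $\Theta(\tilde F,p)$ on the event
\[
F'F\ge cTI,\qquad H:=H(p)\ge(1+\varepsilon)r\log K-1 .
\]
This event and $p$ do not depend on $Z$. Below, $\E$ integrates over $(F,Z)$ on this event. Write $\bar y=y-p$, $S=\tilde F'y$, $\bar S=\tilde F'\bar y$ and $\Sigma=\tilde F'W\tilde F\ge cTI$. Note that $H\ge cT$.

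\textbf{Step 1: reduction.} For a unit vector $v$ let $b=\Sigma^{-1}\tilde F'Wv$, $\dot v=v-\tilde Fb$ and $u=\dot v'\bar y$. Then $\|b\|\le CT^{-1/2}$, $\|\dot v\|\le C$ and $\E_pu^2=v'R_\lin(\tilde F,p)v$. The difference $v'y-u$ is affine in $S$, and it is uniformly within $C\eta$ of an element of any admissible $V$. By Pythagoras' theorem,
\begin{equation}\label{A1}
\Theta(\tilde F,p)\le\sup_{V,v}\ \sup_{\varphi\in V,\ \E_p\varphi^2=1}(\E_p[u\varphi])^2+C\eta .
\end{equation}
We remove a small quadratic term from $u$. Let $\Xi=\sum_t\dot v_t\E_p[\bar y_t^3]\tilde f_t\tilde f_t'$, $B=\frac12\Sigma^{-1}\Xi\Sigma^{-1}$ and
\[
u^\circ=u-\sum_{t\ne s}\tilde f_t'B\tilde f_s\,\bar y_t\bar y_s .
\]
Then $\|B\|\le CT^{-3/2}$. The subtracted term equals $\bar S'B\bar S-\sum_t\tilde f_t'B\tilde f_t\bar y_t^2$, so its $L^4$ norm is at most $CT^{-1/2}$. Moreover $\E_pu^\circ=0$, $\E_p(u^\circ)^4\le C$ and $|u^\circ|\le C\sqrt T$.

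\textbf{Step 2: smoothed densities.} Choose $\varepsilon'>0$ with $1-\varepsilon'>1/(1+\varepsilon)$, and let $\cT=\{y:P_p(y)\le e^{-(1-\varepsilon')H}\}$. Hoeffding's inequality gives $P_p(\cT^c)\le e^{-cT}$. Let $\omega\sim\mathcal N(0,I_r)$ be independent of $y$. For a function $a(y)$, let $\psi_a$ be the density of the signed measure $A\mapsto\E_p[a\one_\cT\one\{S+\eta\omega\in A\}]$. We claim that
\begin{equation}\label{A2}
\E\|\psi_1\|_2^2\le CT^{-r/2},\qquad\E\sup_v\|\psi_{u^\circ}\|_2^2\le CT^{-2-r/2}.
\end{equation}
By Plancherel's theorem, $\|\psi_a\|_2^2=(2\pi)^{-r}\int|\E_p[a\one_\cT e^{\ii\xi'\bar S}]|^2e^{-\eta^2\|\xi\|^2}d\xi$. The region $\|\xi\|_\infty\le T/\sigma$ has polynomial volume, so there we may drop $\one_\cT$ at a cost $e^{-cT}$. We split the integral in three, using a small constant $c_1$.

\emph{Low frequencies, $\|\xi\|\le c_1$.} Let $\chi_t=\E_pe^{\ii\xi'\tilde f_t\bar y_t}$, so that $|\prod_t\chi_t|\le e^{-cT\|\xi\|^2}$. Let
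\[
g_t=\E_p[\bar y_te^{\ii\xi'\tilde f_t\bar y_t}]/\chi_t=\ii w_t\xi'\tilde f_t-\tfrac12\E_p[\bar y_t^3](\xi'\tilde f_t)^2+O(\|\xi\|^3).
\]
Then $\E_p[u^\circ e^{\ii\xi'\bar S}]$ equals $\prod_t\chi_t$ times
\[
\sum_t\dot v_tg_t-\sum_{t\ne s}\tilde f_t'B\tilde f_sg_tg_s=\ii\xi'\tilde F'W\dot v-\tfrac12\xi'\Xi\xi+\xi'\Sigma B\Sigma\xi+O(\sqrt T\|\xi\|^3+T^{-1/2}\|\xi\|^2).
\]
The first term on the right is zero and the next two cancel. Integration gives the bounds in \eqref{A2} for this region.

The other two regions contribute at most $e^{-cT}$. Since $u^\circ$ is a combination of the monomials $1$, $y_t$ and $y_ty_s$ with polynomially bounded coefficients, it suffices to show this when $a$ is such a monomial.

\emph{Middle frequencies, $\|\xi\|>c_1$ and $\|\xi\|_\infty\le T/\sigma$.} We have $|\chi_t|^2=1-4w_t\sin^2(\xi'\tilde f_t/2)$. Therefore $|\E_p[ae^{\ii\xi'\bar S}]|^2\le C\exp\{-c\sum_t\sin^2(\xi'\tilde f_t/2)\}$. Given $Z$ and the past, $f_t$ has a bounded density on a bounded set. So each squared sine exceeds a positive constant with conditional probability at least $1/2$, uniformly in $\|\xi\|>c_1$. By iterated conditioning the bound has expectation at most $Ce^{-cT}$. The region has polynomial volume.

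\emph{High frequencies, $\|\xi\|_\infty>T/\sigma$.} This is a collision count of the kind used in the leftover hash lemma (Impagliazzo, Levin and Luby, 1989). Each row $z_t$ of $Z$ satisfies $|\E_Ze^{\ii\sigma\xi'z_t}|\le1/T$. With $d_H$ the Hamming distance,
\[
\E_Z\big|\E_p[a\one_\cT e^{\ii\xi'S}]\big|^2\le\sum_{y,y^\dagger\in\cT}P_p(y)P_p(y^\dagger)T^{-d_H(y,y^\dagger)}\le e^{-(1-\varepsilon')H}(1+1/T)^T.
\]
The Gaussian factor integrates to $C\eta^{-r}\le T^CK^r\le T^Ce^{(H+1)/(1+\varepsilon)}$. The product is at most $e^{-cT}$ by the choice of $\varepsilon'$. This proves \eqref{A2}.

\textbf{Step 3: level sets.} Let $\varsigma$ be the supremum of $|\E_p[u^\circ\one\{\varphi>z\}]|$ over $v$, admissible $V$, $\varphi\in V$ and $z\in\R$. We can write $\{\varphi>z\}=\{F^{*\prime}y\in A\}$. The boundary of $A$ lies in the zero set of a nonzero polynomial of degree at most $CKT^{4r}$: take the product of the equations of all faces and of all nonconstant pieces of $\varphi-z$.

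Suppose that $\|\omega\|\le\sqrt T$ and that exactly one of $F^{*\prime}y$ and $S+\eta\omega$ lies in $A$. Then $S+\eta\omega$ has norm at most $CT$ and is within $2\sqrt T\eta$ of that zero set. By Wongkew's theorem such points have volume at most $CT^{-7/2}$. By the Cauchy--Schwarz inequality,
\[
|\E_p[u^\circ\one\{\varphi>z\}]|\le\|\psi_{u^\circ}\|_1+C\sqrt T\big(e^{-cT}+T^{-7/4}\|\psi_1\|_2\big).
\]
Apply the Cauchy--Schwarz inequality on the ball of radius $\sqrt T\log T$ around $\E_pS$, and Hoeffding's inequality outside it. This gives $\|\psi_{u^\circ}\|_1\le CT^{r/4}(\log T)^{r/2}\|\psi_{u^\circ}\|_2+T^{-2}$. By \eqref{A2}, $\E\varsigma\le CT^{-1}(\log T)^{r/2}$.

\textbf{Step 4: conclusion.} Let $\E_p\varphi^2=1$ and $L>0$. The truncation of $\varphi$ to $[-L,L]$ is $-L+\int_{-L}^L\one\{\varphi>z\}dz$. By H\"older's and Chebyshev's inequalities,
\[
|\E_p[u^\circ\varphi]|\le2L\varsigma+\{\E_p(u^\circ)^4\}^{1/4}P_p(|\varphi|>L)^{1/4}\le2L\varsigma+CL^{-1/2}.
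\]
Optimizing over $L$ gives the bound $C\varsigma^{1/3}$. By \eqref{A1}, $\Theta(\tilde F,p)\le C(\varsigma^{2/3}+1/T)$. Jensen's inequality completes the proof, because $2/3>3/5$.
\end{proof}

\begin{proof}[Proof of Theorem 1]
Take $K=\lceil\log N\rceil$, so that $r\log K=L_N+o(1)$. Since $\rho\le N^{-1/3}\le\eta$, the space $\hat V$ is admissible. Apply Lemma 4, with $\varepsilon/2$, to each fixed value of $U_i$, and integrate using Assumption 2(iii). Together with \eqref{above} this gives $N^{-1}\sum_i\E\Theta(F,p_i)=o(T^{-1/2})$.

Write $R_i^\lin=R_\lin(F,p_i)$. We have $\|R_i-R_{\hat V}(p_i)\|_\op\le CT^{-3}$. Also $R_{\hat V}(p_i)\le R_i^\lin+C\rho I$, because $\hat V$ contains the affine functions of $F^{*\prime}y$. Hence
\begin{equation}\label{A3}
\frac1N\sum_i\|R_i-R_i^\lin\|_\op=o_P(T^{-1/2}).
\end{equation}
Since $X_i'R_i^\lin=\dot X_i'W_i$, it follows that $J=\Delta+o_P(1)$, and Lemma 3 applies.

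Let $\bar C_t=N^{-1}\sum_iw_{it}\dot x_{it}\lambda_i'$. Then $\sum_t\|\bar C_t\hat\Upsilon-C_t\Upsilon_0\|^2=O_P(T/N)$. By Lemma 2, \eqref{A3} and $\|X_i\|\le C\sqrt T$,
\[
\E[\bar m(\beta_0)|\cX]=-\sum_t\bar C_t\hat\Upsilon\bar e_t+o_P(\sqrt{T/N})=-\frac1N\sum_i\zeta_i+o_P(\sqrt{T/N}).
\]
Next let $u_i=\dot X_i'(y-p_i)$. Then $m_i=(I-\Pi_i)u_i+O(\sqrt T\rho)$ in $L^2$. By Pythagoras' theorem,
\[
\E_{p_i}\|m_i-u_i\|^2\le CT(\|R_i-R_i^\lin\|_\op+T^{-3}).
\]
The average of these bounds is $o_P(T)$. By conditional independence,
\[
\bar m(\beta_0)-\E[\bar m(\beta_0)|\cX]=\frac1N\sum_i\dot X_i'(y_i-p_i)+o_P(\sqrt{T/N}).
\]
Given $F$, the vectors $\dot X_i'(y_i-p_i)-\zeta_i$ are independent, centred and bounded by $CT$. Their two parts are uncorrelated, so their average variance is $T\Omega$. Assumptions 1(ii) and 2(iv) give $cI\le\Omega\le CI$ w.p.a.1. Lemma 3 now yields the representation. Lindeberg's theorem applies because $T/N\to0$.
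\end{proof}

\subsection{Proof of Theorem 2}

\begin{proof}
Let $\lambda_i^*=(\hat H')^{-1}\lambda_i$, which has norm at most $2M^2$. On the ball that defines $\hat\lambda_i$, the negative Hessian of the unit's log likelihood is at least $cTI$. Its score at $\lambda_i^*$ is $\hat HF'(y_i-p_i)+O(\sqrt T\rho+T\|\hat\beta-\beta_0\|)$. So $N^{-1}\sum_i\|\hat\lambda_i-\lambda_i^*\|^2=O_P(1/T)$. The quantities $w_{it}$ and $\dot x_{it}$ are bounded Lipschitz functions of $(\beta,\lambda_i,F)$, and they are unchanged when factors and loadings are transformed by $\hat H$. Hence $\hat\Delta-\Delta=o_P(1)$ and $\max_t\|\hat C_t\hat\Psi'-C_t\Upsilon_0\|=O_P(T^{-1/2})$.

Because $\sum_t\hat w_{it}\hat{\dot x}_{it}\hat f_t'=0$, we have $\sum_t\hat C_tA\hat f_t=0$ for every $r\times r$ matrix $A$. Thus $\hat\zeta_i=\sum_t\hat C_t\hat\Psi'e_{it}+O(\sqrt T\rho)$. The sample second moment matrix of $\mathrm{vec}\,e_i$ has operator norm at most $M+O_P(T/\sqrt N)$. It follows that $N^{-1}\sum_i\|\hat\zeta_i-\zeta_i\|^2=O_P(1)$. The law of large numbers for $\zeta_i\zeta_i'/T$ completes the proof.
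\end{proof}

\subsection{Proof of Theorem 3}

We use the bound of Warren (1968): $T\ge r$ real polynomials of degree at most $K$ in $r$ variables take at most $(4eKT/r)^r$ patterns of strict signs.

\begin{lemma}
If $p\in[1/C_0,1-1/C_0]^T$ and $H(p)\ge(1+\varepsilon)r\log K$, then $\mathrm{tr}\,R_{\hat V}(p)\ge cT$.
\end{lemma}

\begin{proof}
Let $\varphi_t\in\hat V$ be the best approximation of $y_t$, and let $\hat y_t=\one\{\varphi_t>1/2\}$. The average error probability $\bar\pi=T^{-1}\sum_tP_p(\hat y_t\ne y_t)$ is at most $4\,\mathrm{tr}\,R_{\hat V}(p)/T$. Raising the level $1/2$ slightly leaves $\hat y$ unchanged and makes all signs strict. By Warren's bound in each cell, $\hat y$ takes at most $CK^rT^{5r}$ values. The history $y$ is determined by $\hat y$ and the $T$ error indicators. Subadditivity and concavity of entropy give
\[
H(p)\le r\log K+C\log T+Th(\bar\pi).
\]
Since $H(p)-r\log K\ge\varepsilon H(p)/(1+\varepsilon)\ge cT$, we obtain $\bar\pi\ge c$.
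\end{proof}

\begin{proof}[Proof of Theorem 3]
Lemmas 1(b), 2 and 3 hold unchanged for the split sample. Given the first half, $\hat V$ is fixed and the matrices $X_i'R_{\hat V}(p_i)X_i/T$ are bounded and i.i.d. So it suffices to show that $\E_Q[v'R_{\hat V}(p_i)v]\ge cT$ for $v=X_ib$ and every unit vector $b$.

The difficulty is that $v$ and $p_i$ both depend on $e_i$. We separate them with an auxiliary variable, a device familiar from information complexity (Bar-Yossef, Jayram, Kumar and Sivakumar, 2004). Let $\iota_1,\dots,\iota_T$ be i.i.d.\ Bernoulli$(\theta)$ and independent of $U_i$, where $\theta$ is a small constant. Put $p_t^\iota=1/2$ if $\iota_t=1$, and $p_t^\iota=(p_{it}-\theta/2)/(1-\theta)$ otherwise. Then $P_{p_i}=\E_\iota P_{p^\iota}$, and therefore $R_{\hat V}(p_i)\ge\E_\iota R_{\hat V}(p^\iota)$.

Condition on $\Gamma_i$, $\lambda_i$, $\iota$ and the $e_{it}$ with $\iota_t=0$. Then $p^\iota$ is fixed, while the $v_t$ with $\iota_t=1$ are independent with variance at least $1/M$. Setting $\iota_t=1$ lowers each probability $P_{p^\iota}(y)$ by a factor of at most two. These two facts give
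\[
\E_Q[v'R_{\hat V}(p_i)v]\ge\frac1M\sum_t\E\big[\iota_tR_{\hat V}(p^\iota)_{tt}\big]\ge\frac\theta{2M}\E\,\mathrm{tr}\,R_{\hat V}(p^\iota).
\]
Finally $H(p^\iota)\ge(1-C\theta)H_i$. For small $\theta$, Lemma 5 applies with $\varepsilon/2$ on the event $H_i\ge(1+\varepsilon)L_N$, whose probability is at least $1/M$.
\end{proof}

\subsection{Proof of Theorem 4}

For a function $\kappa$ on $\cC$ write $\hat\kappa(s)=\int_\cC e^{\lambda's}\kappa(\lambda)d\lambda$. The next lemma adapts the classical construction of needle polynomials from Chebyshev polynomials.

\begin{lemma}
Let $L\ge1$, $\eta\in(0,1]$, $\gamma>0$, and let $\ell\ge1$ and $j_0\ge0$ be integers. Let $s_0,\dots,s_{j_0}\in[-L,L]^r$ satisfy $\|s_j-s_0\|_\infty\ge\gamma$ for $j\ge1$. Put $A=(1+4L/\gamma)^{j_0}$ and $d=13\ell L/\eta+j_0$. There is a function $\kappa$ with $\|\kappa\|_\infty\le Ae^{Cd\log d}$, $\hat\kappa(s_0)=1$, $\hat\kappa(s_j)=0$ for $j\ge1$, and
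\[
|\hat\kappa(s)|\le A\exp\big(C\|s-s_0\|-\ell\,\one\{\|s-s_0\|_\infty\ge\eta\}\big)\quad\text{on }[-L,L]^r.
\]
\end{lemma}

\begin{proof}
Let $\cC\supset\lambda^\circ+[-a,a]^r$ with $a\le1$. Put $\tau=a/(2d)$ and $z_l(s)=\sinh\{\tau(s-s_0)_l\}/(4\tau L)$ for $l\le r$. On $[-L,L]^r$ we have $|(s-s_0)_l|/(4L)\le|z_l(s)|\le1$. Choose an odd $n$ between $4eL/\eta$ and $13L/\eta$, and let
\[
q(z)=\frac{\sin(n\arcsin z)}{nz}.
\]
This is a polynomial of degree $n-1$ whose absolute coefficients sum to at most $3^n$. It satisfies $q(0)=1$ and $|q(z)|\le\min\{1,1/(n|z|)\}$ on $[-1,1]$. For $j\ge1$ choose $l_j$ with $|(s_j-s_0)_{l_j}|\ge\gamma$, and set
\[
g(s)=\prod_{l=1}^rq(z_l(s))^\ell\prod_{j=1}^{j_0}\Big(1-\frac{z_{l_j}(s)}{z_{l_j}(s_j)}\Big).
\]
Then $g(s_0)=1$, $g(s_j)=0$ and $|g|\le A$. Moreover $|g(s)|\le Ae^{-\ell}$ when $\|s-s_0\|_\infty\ge\eta$.

The function $g$ has degree at most $d$ in each $z_l$. Each $z_l$ is a combination of two exponentials with frequencies $\pm\tau$ and coefficients at most $Cd$. So $g$ is the Laplace transform of a signed measure on $[-a/2,a/2]^r$ with total variation at most $A(Cd)^{rd}$. Convolve this measure with the uniform density on $\lambda^\circ+[-a/2,a/2]^r$, and divide by the transform of that density at $s_0$. The divisor is at least $e^{-CL}$, and the ratio of the transforms at $s$ and $s_0$ is at most $e^{C\|s-s_0\|}$.
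\end{proof}

In the remaining proofs we fix $(F,\Gamma_i,e_i)$ and drop $i$. Let $\pi$ be the conditional law of $\lambda$. Define
\[
D_\beta(\lambda)=\prod_t(1+e^{\beta'x_t+\lambda'f_t}),\qquad P_\beta(y|\lambda)=\frac{e^{y'X\beta+\lambda'F'y}}{D_\beta(\lambda)},\qquad\mu_j(y)=\int P_{\beta_j}(y|\lambda)\,d\pi .
\]
A signed measure $d\nu=D_\beta\kappa\,d\lambda$ satisfies
\begin{equation}\label{A4}
\int P_\beta(y|\lambda)\,d\nu=e^{y'X\beta}\,\hat\kappa(F'y).
\end{equation}

\begin{proof}[Proof of Theorem 4]
Let $n=\log N$. Condition \eqref{below} and $H_i\ge\underline hT$ imply $T\le C\log n$. Put
\[
\tau_0=n^{-r(1-\varepsilon/2)},\qquad\tau_1=n^{-r(1-3\varepsilon/4)},\qquad\eta=n^{-(1-\varepsilon/4)}.
\]
Call $y$ \emph{heavy} if $\mu_0(y)\ge\tau_0$. Call it \emph{good} if it is heavy and no other heavy $y^\dagger$ has $\|F'(y-y^\dagger)\|_\infty\le2\eta$.

\textbf{Step 1: most histories are good.} Given $\lambda$, the variable $-\log P_{\beta_0}(y|\lambda)$ is a sum of $T$ bounded independent terms with mean $H_i$. By Hoeffding's inequality and \eqref{below}, $P_{\beta_0}(y|\lambda)<\tau_1$ has probability at most $n^{-c}$.

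Cover the support of $\lambda$ by $CT^r$ disjoint cubes of side $1/T$. Within a cube the likelihood varies by a bounded factor. So $\mu_0(y)\ge cP_{\beta_0}(y|\lambda)\pi(\text{cube of }\lambda)$. If $P_{\beta_0}(y|\lambda)\ge\tau_1$ and $y$ is not heavy, then $\lambda$ lies in a cube of mass at most $C\tau_0/\tau_1$. This has probability at most $CT^rn^{-r\varepsilon/4}$.

For heavy histories that are not good, consider $\tilde F=F+\sigma Z$ from Lemma 1(a), with $(\Gamma,e)$ held fixed. Passing from $F$ to $\tilde F$ changes $\mu_0$ by a factor of at most two. The histories that are heavy for $\tilde F$ therefore lie in a set of size at most $2/\tau_0$ that does not depend on $Z$. For $y\ne y^\dagger$ we have $P_Z(\|\tilde F'(y-y^\dagger)\|_\infty\le2\eta)\le(2\eta/\sigma)^r$. So under $\tilde F$ the expected mass of heavy histories that are not good is at most $C\sigma^{-r}n^{-r\varepsilon/4}$.

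By Markov's inequality and Lemma 1(a), there is $c_2\in(0,1)$ such that w.p.a.1
\begin{equation}\label{A5}
P(y_i\text{ is not good}\mid F)\le n^{-c_2}.
\end{equation}
For the other values of $F$ we leave $\pi$ unchanged.

\textbf{Step 2: the neighbouring model.} Take $c=c_2/3$ in the theorem, and put $\vartheta=T\|\beta_1-\beta_0\|$. Then $|\mu_1/\mu_0-1|\le C\vartheta$. For each good $y$ take $\kappa_y$ from Lemma 6 with $s_0=F'y$, $j_0=0$, $L=MT$ and $\ell=\lceil(\log n)^2\rceil$. Define
\[
d\nu=D_{\beta_1}\sum_{y\text{ good}}\{\mu_0(y)-\mu_1(y)\}e^{-y'X\beta_1}\kappa_y\,d\lambda .
\]
In Lemma 6 we have $d\log d=o(n)$, so the density of $\nu$ is at most $N^{-1/2+o(1)}$. By Assumption 4, $\pi+\nu$ has density $1+o(1)$ with respect to $\pi$.

Let $\tilde\mu(y)=\int P_{\beta_1}(y|\lambda)\,d(\pi+\nu)$, and evaluate it by \eqref{A4}. The good $y^\dagger$ with $\|F'(y-y^\dagger)\|_\infty\ge\eta$ contribute at most $\vartheta e^{CT-\ell}\le\vartheta\mu_0(y)/n$ in total. Hence
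\[
|\tilde\mu(y)-\mu_0(y)|\le\vartheta\mu_0(y)/n\quad\text{for good }y.
\]
For any other $y$, at most one good $y^\dagger$ is closer than $\eta$. Its contribution is at most
\[
C\vartheta e^{(y-y^\dagger)'X\beta_1}\mu_1(y^\dagger)\le C\vartheta\mu_1(y).
\]
The inequality holds because the logarithm of $e^{-y'X\beta_1}\mu_1(y)=\int e^{\lambda'F'y}D_{\beta_1}^{-1}d\pi$ is a Lipschitz function of $F'y$. So $|\tilde\mu(y)-\mu_0(y)|\le C\vartheta\mu_0(y)$ for such $y$, and
\[
\chi^2:=\sum_y\frac{\{\tilde\mu(y)-\mu_0(y)\}^2}{\mu_0(y)}\le C\vartheta^2\{\mu_0(\text{not good})+n^{-2}\}.
\]
The mass of $\pi+\nu$ is $\sum_y\tilde\mu(y)$, which is within $\sqrt{\chi^2}$ of one. Normalize $\pi+\nu$ to obtain the neighbouring model. The last bound then holds with a larger constant.

\textbf{Step 3: conclusion.} Average over $(\Gamma,e)$ and use \eqref{A5}. Given $F$, the chi-squared divergence for one unit is at most $C\vartheta^2n^{-c_2}=o(1/N)$. The divergence between the two samples therefore tends to zero, and so does their total variation distance.
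\end{proof}

\subsection{Proofs of Theorem 5 and Proposition 1}

\begin{lemma}
Let Assumptions 1 and 2 hold and $q\in\{2,3\}$. W.p.a.1, for every function $b$ on $\{0,\dots,q-1\}^T$ there is $\kappa$ with $\hat\kappa(F'w)=b(w)$ for all $w$ and $\|\kappa\|_\infty\le\|b\|_\infty\exp(q^{(1+\varepsilon)T/r})$.
\end{lemma}

\begin{proof}
By Lemma 1(a) it is enough to treat $\tilde F=F+\sigma Z$. Let $\eta=q^{-(1+\varepsilon/2)T/r}$ and $\gamma=6^{-T}$, and fix an integer $m>2/\varepsilon$.

For affinely independent $w_0,\dots,w_m$, the matrix of the differences $w_j-w_0$ has a nonzero integer minor of order $m$. So the probability that $\|\tilde F'(w_j-w_0)\|_\infty<\eta$ for all $j$ is at most $(\eta/\sigma)^{rm}$. There are at most $q^{T(m+1)}$ such tuples, and $q^{T(m+1)}(\eta/\sigma)^{rm}\to0$. An affine space of dimension below $m$ contains fewer than $q^m$ grid points. Hence w.p.a.1 each point $\tilde F'w$ has fewer than $q^m$ others closer than $\eta$. There are at most $5^T$ differences of grid points, and $5^T(\gamma/\sigma)^r\to0$. So w.p.a.1 all the points are at least $\gamma$ apart.

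For each $w$ apply Lemma 6 with $s_0=\tilde F'w$, its close neighbours as the $s_j$, $L=2MT$ and $\ell=T^2$. Then $A\le e^{CT}$. The matrix with entries $\hat\kappa_w(\tilde F'w^\dagger)$ has unit diagonal and other entries at most $e^{CT-T^2}$ in absolute value. Its inverse has norm at most two on $\ell^\infty$. This gives the required $\kappa$, with $\|\kappa\|_\infty\le\|b\|_\infty e^{CT+Cd\log d}$ and $d\le CT^3/\eta$.
\end{proof}

\begin{proof}[Proof of Theorem 5]
For the first inclusion, let $\beta_1$ lie in the smaller ball. Apply Lemma 7, with $q=2$ and $\varepsilon/2$, to $b(y)=\{\mu_0(y)-\mu_1(y)\}e^{-y'X\beta_1}$, and set $d\nu=D_{\beta_1}\kappa\,d\lambda$. Since $\|b\|_\infty\le e^{CT}\|\beta_1-\beta_0\|$, the density of $\nu$ tends to zero uniformly. So $\pi+\nu\ge0$. By \eqref{A4}, $\int P_{\beta_1}(y|\lambda)\,d(\pi+\nu)=\mu_0(y)$ for all $y$. Summing over $y$ shows that $\pi+\nu$ has mass one. Averaging over $(\Gamma,e)$ given $(X,F)$ gives $\beta_1\in\mathcal B_T$.

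For the second inclusion, let $\beta_1\in\mathcal B_T$ and $u=\beta_1-\beta_0$. Equating the two laws of $y$ gives, for almost every $X$,
\[
y'Xu=\log\mathcal L_0(F'y)-\log\mathcal L_1(F'y)\quad\text{for all }y,
\]
where $\mathcal L_0$ and $\mathcal L_1$ are Laplace transforms of positive measures on $\|\lambda\|\le M$. For real $s$ and complex $\|z\|\le c$ we have $|\mathcal L_j(s+z)/\mathcal L_j(s)-1|\le1/2$. By Cauchy's estimates, $\log\mathcal L_j$ is within $(CT^{-3})^{K+1}$ of a polynomial of degree $K$ on each cube of side $T^{-3}$. So $y'Xu$ is uniformly within $e^{-K}$ of an admissible space.

Take $K=\lceil2^{(1-\varepsilon)T/r}\rceil$ and $p=(1/2,\dots,1/2)'$. Then $H(p)\ge(1+\varepsilon)r\log K$, and Lemma 4 gives $\Theta(F,p)=o_P(1)$. Since $w_{it}\le1/4$,
\[
u'\dot X_i'W_i\dot X_iu\le u'X_i'R_\lin(F,p)X_iu\le e^{-2K}+CT\,\Theta(F,p)\|u\|^2 .
\]
Take expectations given $F$ and use Assumption 2(iv). W.p.a.1, $\|u\|\le e^{-K}$ for all $\beta_1\in\mathcal B_T$.
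\end{proof}

\begin{proof}[Proof of Proposition 1]
Let $x_t^\pm=\Gamma_0f_t\pm e_t^\circ$, $\phi_{t,0}^\beta=1$ and $\phi_{t,\pm}^\beta(\lambda)=G(\beta'x_t^\pm+\lambda'f_t)$. For $j\in\{0,+,-\}^T$ put $\phi_j^\beta=\prod_t\phi_{t,j_t}^\beta$. For every regressor path, $P_\beta(y|\lambda)$ is a linear combination of the $\phi_j^\beta$ with coefficients free of $\beta$. It is therefore enough to find a single $\nu$ with $\pi+\nu\ge0$ and
\[
\int\phi_j^\beta\,d\nu=\int(\phi_j^{\beta_0}-\phi_j^\beta)\,d\pi\quad\text{for all }j.
\]
The right side is at most $CT\|\beta-\beta_0\|$ in absolute value. The equation for $j=0$ says that $\nu$ has mass zero.

Let $z=e^{\lambda'f_t}$ and $\alpha_\pm=e^{\beta'x_t^\pm}$. After multiplication by $(1+\alpha_+z)(1+\alpha_-z)$, the three functions of period $t$ become quadratics in $z$. Their coefficient matrix $A_t$ has determinant $\alpha_+\alpha_-(\alpha_+-\alpha_-)$, which is bounded away from zero. Let $D$ be the product of these multipliers over $t$, and let $d\nu=D\kappa\,d\lambda$. The equations then prescribe $\otimes_tA_t$ times the vector of values $\hat\kappa(F'w)$, $w\in\{0,1,2\}^T$. The inverse of $\otimes_tA_t$ has norm at most $e^{CT}$. Lemma 7, with $q=3$ and $\varepsilon/2$, gives a solution whose density tends to zero uniformly.
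\end{proof}

\subsection{Proof of Theorem 6}

The argument uses the duality between moment matching and polynomial approximation, as in Lepski, Nemirovski and Spokoiny (1999).

\begin{proof}
Let $K=\lceil6\log N/\log(T^{-1}\log N)\rceil$. Then $K=o(\log N)$ and $(CT/K)^K\le N^{-3}$. Write $\lambda=(z,\lambda_{-1})$, and let $\mathcal I$ be the range of $z$ in $\cC$. For fixed $\lambda_{-1}$ let $\varphi(z)=D_{\beta_0}(\lambda)\delta(\lambda)$, and let $\varphi_K$ be its $L^2(\mathcal I)$ projection on polynomials of degree below $K$. The Legendre expansion gives $|\varphi_K|\le e^{C(T+K)}$ on any fixed complex disc. On $\cC$ set
\[
d\nu=e^{-C_1(T+K)}D_{\beta_0}(\varphi-\varphi_K)\,d\lambda,
\]
with $C_1$ so large that the density tends to zero uniformly. The neighbouring model uses $\pi+\nu$, normalized.

\textbf{Step 1: the models are indistinguishable.} In \eqref{A4} we may subtract from $e^{\lambda'F'y}$ its Taylor polynomial in $z$ of degree $K-1$. Hence $|\int P_{\beta_0}(y|\lambda)\,d\nu|\le e^{CT}(CT/K)^K$. The sum of these bounds over $y$ is at most $N^{-2}$, and this also bounds the absolute value of the mass of $\nu$. The total variation distance between the two samples therefore tends to zero.

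\textbf{Step 2: the effects differ.} We have $\int\delta\,d\nu=e^{-C_1(T+K)}\int_\cC(\varphi-\varphi_K)^2d\lambda\ge0$. Let $t^*$ maximize $|f_{t1}|$. By Assumption 2(i), w.p.a.1 we have $|f_{t^*1}|\ge c$ and $|f_{t1}|\le|f_{t^*1}|-T^{-3}$ for all $t\ne t^*$. Let $z_0$ solve $\beta_0'x^{(1)}+\lambda'f_{t^*}=\ii\pi$, where $\pi$ in this equation is the number. Then $|z_0|\le C$. The function
\[
g(z)=(\varphi-\varphi_K)(z)\prod_t\prod_{j=0,1}\big(1+e^{\beta_0'x^{(j)}+\lambda'f_t}\big)
\]
is entire, and it is bounded by $e^{C(T+K)}$ on any fixed disc.

At $z_0$ the factor with $t=t^*$ and $j=1$ vanishes. So $T|g(z_0)|$ is the modulus of $D_{\beta_0}$ times the remaining factors. The two factors of period $t^*$ are $1-e^{\beta_0'(x^{(0)}-x^{(1)})}$ and $1-e^{\beta_0'(x_{t^*}-x^{(1)})}$. Given $F$, both have modulus at least $c$ with probability at least $1/M$. In a factor of another period $t$, the imaginary part of the exponent is the fraction $f_{t1}/f_{t^*1}$ of a half turn. Such a factor has modulus at least $cT^{-3}$. On this event, $|g(z_0)|\ge e^{-CT\log T}$.

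Apply the two-constants theorem on a large fixed disc slit along $\mathcal I$. The harmonic measure of $\mathcal I$ at $z_0$ is at least $c$, so $\max_{\mathcal I}|g|\ge e^{-C(K+T\log T)}$. On $\mathcal I$ the derivative of $g$ is at most $e^{C(T+K)}$, and the product in its definition is at most $e^{CT}$. It follows that
\[
\int_{\mathcal I}(\varphi-\varphi_K)^2dz\ge e^{-C(K+T\log T)}=N^{-o(1)}.
\]
Thus w.p.a.1 the two values of $\E[\bar\delta|F]$ differ by at least $N^{-o(1)}$. In each model $\bar\delta-\E[\bar\delta|F]=O_P(N^{-1/2})$. An estimator with error $O_P(N^{-a})$ in both models would give a consistent test between them, which contradicts Step 1.
\end{proof}

\end{document}
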